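\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\vol}{\mathsf{v}}
\newcommand{\volc}{\widehat{\mathsf{v}}}
\newcommand{\trigb}{\mathcal{T}^{\circledast}}
\newcommand{\fourier}{\mathcal{F}}
\newcommand{\fourierb}{\mathcal{F}^{\circledast}}
\newcommand{\fejer}{\mathbf{F}}
\newcommand{\resi}{\mathsf{R}}
\newcommand{\TT}{\mathbb{T}}

\begin{document}
\title{Fourier estimation of spot volatility: Arbitrary semimartingales and the limits of almost sure recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
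\maketitle

\begin{abstract}
We prove that for every semimartingale the Fourier estimator of Malliavin and Mancino, without any correction, converges almost surely to the spot volatility at almost every time. No condition on moments, regularity or jump activity is needed. If the continuous part of the quadratic variation is absolutely continuous, capping the estimator gives almost sure convergence in $L^1$. This recovers the integrated volatility and the Fourier coefficients of the volatility in the presence of arbitrary jumps.

We also find obstructions to almost sure recovery that no choice of method removes. No sequence of Borel functions of finitely many samples or Fourier coefficients converges almost surely to the quadratic variation of every continuous martingale. Nor does any such sequence converge almost surely to the quadratic variation, or to the sum of squared jumps, of every It\^o semimartingale.
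\end{abstract}

\section{Introduction}
This paper concerns the almost sure reconstruction of volatility by the Fourier method of Malliavin and Mancino \cite{MM02,MM09}. The method forms the Bohr convolution of the Fourier coefficients of a price differential $dX$, cut off at frequency $N$, and then takes a Fej\'er sum of order $M$. Espinosa Gonz\'alez and Trevi\~no-Aguilar \cite{ET} proved almost sure convergence to the spot volatility for a continuous price, when the volatility is continuous with enough moments and $M=O(N^r)$ for suitable $r<1/2$. For jumps that satisfy further moment and summability conditions, they showed that the Bohr convolution converges to the Fourier coefficients of the whole quadratic variation $d[X]$. They left open the recovery of the volatility in that case. Our objective is to decide which of these quantities can be recovered almost surely once all such conditions are dropped.

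The spot volatility can always be recovered, and the original estimator does it. For every semimartingale and every regime $M\asymp N^\gamma$ with $0<\gamma<1$, it converges almost surely at almost every time (Theorem~\ref{thm:ae}). If the continuous part $[X]^c$ is absolutely continuous, the same polynomial capped at $\sqrt M$ converges almost surely in $L^1$, whatever the jumps are (Theorem~\ref{thm:L1}). This settles the question left in \cite{ET}. Both results hold under continuous observation and on irregular grids, and they tolerate microstructure noise.

For the quadratic variation the answer is negative, for every method. Realized variance converges to $[X]$ in probability for all semimartingales. We prove that no estimator using finitely many linear observations at each step converges to $[X]$ almost surely for all continuous martingales (Theorem~\ref{thm:cont}). Hence absolute continuity cannot be removed from Theorem~\ref{thm:L1} by a better construction. Even among It\^o semimartingales, where the integrated volatility is recovered almost surely, the total quadratic variation and the sum of squared jumps admit no almost surely convergent estimator (Theorem~\ref{thm:ito}).

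How to use the Bohr convolution when prices jump was asked by Cuchiero and Teichmann \cite[Remark~3.2]{CT}. They replace it by Fourier sums of nonlinear functions of the increments on a regular grid, and prove consistency in probability for It\^o semimartingales with c\`adl\`ag volatility. The limit theory for the Bohr convolution under noise in \cite{MMT} is for continuous prices. In the time domain, the removal of jumps by truncation is due to Mancini \cite{Mancini}. Local realized variance is known to be consistent in probability at a fixed time even without truncation, again under regularity conditions on the characteristics \cite[Section~9.3]{JP}.

The closest negative result is due to Monroe \cite{Monroe76}. He constructed a continuous martingale whose realized variances along a refining sequence of partitions are unbounded. Our constructions belong to the same circle of ideas. They also use the classical fact that partitions chosen with knowledge of a Brownian path can make its sums of squares very small or very large \cite{Freedman,Taylor}. Those results concern one statistic. The lower bounds of Jacod and Reiss \cite{JR} apply to all estimators, but concern uniform rates in probability. We know of no earlier result that excludes almost sure convergence for all estimators.

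Sections~\ref{sec:model} and~\ref{sec:prelim} contain the model and the tools that we quote, and Section~\ref{sec:fourier} defines the estimators. The convergence theorems are proved in Section~\ref{sec:positive}, with two auxiliary estimations deferred to the appendix. The impossibility theorems are proved in Section~\ref{sec:negative}, which can be read independently.

\section{The model}\label{sec:model}
Time runs over $[-\pi,\pi]$, and all filtrations satisfy the usual conditions. The logarithmic price $X$ is a real c\`adl\`ag semimartingale with $X_{-\pi}=0$. Its quadratic variation is
\[
[X]_t=[X]^c_t+\sum_{s\le t}\Delta X_s^2 .
\]
The \textbf{spot volatility} is the derivative $\vol_t:=\frac{d}{dt}[X]^c_t$. It exists for almost every $t$ and is integrable along each path. The next condition is in force only where we say so.

\begin{assumption}\label{ass:ac}
Almost surely, $[X]^c_t=\int_{-\pi}^t\vol_s\,ds$ for all $t$.
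\end{assumption}

We say that $X$ has \textbf{bounded volatility} if Assumption~\ref{ass:ac} holds and $\vol$ is bounded by a constant. An \textbf{It\^o semimartingale} is a semimartingale whose three characteristics are absolutely continuous in time \cite{JP}. Every It\^o semimartingale satisfies Assumption~\ref{ass:ac}. The assumption itself places no restriction on the drift or the jumps.

\section{Preliminaries}\label{sec:prelim}
We identify $\TT:=(-\pi,\pi]$ with the circle and write $|x|_\circ$ for the distance from $x$ to $2\pi\mathbb Z$. The Lebesgue measure of a set $S$ is $|S|$, and $\|\cdot\|_p$ is the norm of $L^p(\TT)$. The notation $a\lesssim b$ means that $a$ is at most a constant multiple of $b$, with a constant that depends only on the parameters in \eqref{eq:regime} below. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

For $M\ge1$ put
\[
\phi_M(x):=\frac{M}{1+M^2|x|_\circ^2}.
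\]
We often use that $\phi_{M'}(x+y)\asymp\phi_M(x)$ when $M'\asymp M$ and $|y|\lesssim1/M$. From $\phi_M(x)\le 1/(M|x|_\circ^2)$ we get
\begin{equation}\label{eq:cap}
\int_\TT \big((b\,\phi_M(x))\wedge L\big)\,dx\le4\sqrt{bL/M},\qquad b,L>0 .
\end{equation}
For a finite measure $\mu$ on $\TT$, let $\mu'$ be the density of its absolutely continuous part and let $\phi_M*\mu(t):=\int\phi_M(t-s)\mu(ds)$. Then
\begin{equation}\label{eq:fatou}
\|\phi_M*\mu\|_1\le\pi\mu(\TT),\qquad \lim_{M\to\infty}\phi_M*\mu(t)=\pi\mu'(t)\quad\text{for a.e. }t .
\end{equation}
The limit is Fatou's theorem for the Poisson kernel; see \cite[Chapter~III]{Stein}. We denote by $\fejer_M$ the \textbf{Fej\'er kernel}, normalized to have integral one. For $w\in L^1$ we have $\fejer_M*w\to w$ a.e.\ and in $L^1$.

We call a process $Y$ \textbf{embedded, with measure $\mu$}, if $Y_t=B_{T_t}$ and $\mu=dT$. Here $B$ is a Brownian motion in some filtration, and $(T_t)$ is a nondecreasing right-continuous family of finite stopping times with $T_{-\pi}=0$. We use two embedding theorems for processes that start at zero.
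\begin{itemize}
\item[(E1)] After an enlargement of the probability space, a continuous local martingale $Y$ is embedded with $\mu=d[Y]$; see \cite[Theorem~V.1.7]{RY}.
\item[(E2)] A c\`adl\`ag square integrable martingale $Y$ has the law of an embedded process with $E[\mu(\TT)]=E[Y_\pi^2]$; see Monroe \cite{Monroe72}.
\end{itemize}

If $f$ is $C^1$ or a left-continuous step function, then $\int_\TT f\,dY$ is defined for every c\`adl\`ag path by integration by parts. For embedded $Y$ it equals $\int_0^{T_\pi}f(C_u)\,dB_u$, where $C_u:=\inf\{t:T_t\ge u\}$. This is clear for step functions, and follows for $C^1$ functions by Riemann sums. The Brownian integral has quadratic variation $\int f^2d\mu$. For real $f$, the exponential martingale inequality therefore gives
\begin{equation}\label{eq:gauss}
P\Big(\Big|\int f\,dY\Big|\ge x,\ \int f^2d\mu\le y\Big)\le2e^{-x^2/(2y)} .
\end{equation}

\section{The Fourier coefficients of volatility}\label{sec:fourier}
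\subsection{Continuous and discrete observation}
We treat the two kinds of observation together. Under continuous observation, set $\ell_N(s):=s$ and $\rho_N:=0$. Under discrete observation we are given, for each $N$, a deterministic partition $-\pi=t_0<\dots<t_n=\pi$ of norm $\rho_N$, and we set $\ell_N(s):=t_i$ for $s\in(t_i,t_{i+1}]$. The partitions need not be regular or nested. The observed coefficients are
\[
c_k:=\frac1{2\pi}\int_\TT e^{-\imath k\ell_N(s)}\,dX_s,\qquad k\in\mathbb Z .
\]
We fix $\gamma\in(0,1)$ and positive integers $M=M_N\le N$, and assume throughout that
\begin{equation}\label{eq:regime}
0<\inf_N M_NN^{-\gamma}\le\sup_N M_NN^{-\gamma}<\infty,\qquad\sup_N N\rho_N<\infty .
\end{equation}

\subsection{The Bohr convolution}
\begin{definition}
The partial Bohr convolution and the \textbf{Fourier estimator} of Malliavin and Mancino are
\[
\fourierb_N(q):=\frac{2\pi}{2N+1}\sum_{|l|\le N}c_l\,c_{q-l},\qquad
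\trigb_N(t):=\sum_{|q|\le M}\Big(1-\frac{|q|}M\Big)\fourierb_N(q)e^{\imath qt}.
\]
The polynomial $\trigb_N$ is real. The \textbf{capped estimator} is
\[
\volc_N(t):=\big(\trigb_N(t)\vee0\big)\wedge\sqrt M .
\]
\end{definition}

\section{Observation of an arbitrary semimartingale}\label{sec:positive}
\subsection{Error's representation}
We first compare $\trigb_N$ with a nonnegative quadratic form, an averaged periodogram of the kind used in spectral analysis. Let $\mathcal I_N$ be the family of intervals of integers in $[-2N,2N]$ with between $1$ and $M$ elements. It has at most $5N^2$ members. For $I\in\mathcal I_N$ and a c\`adl\`ag path $Y$ define
\[
g_I(x):=\frac1{\sqrt{2\pi M}}\sum_{k\in I}e^{\imath kx},\qquad G_I[Y](t):=\int_\TT g_I(t-\ell_N(s))\,dY_s .
\]
Write $I_m:=\{m,\dots,m+M-1\}$ and $g:=g_{I_0}$. Then $g_{I_m}(x)=e^{\imath mx}g(x)$ and $|g|^2=\fejer_M$. Summing a geometric series, and writing $-\imath g'$ as a sum of $M-1$ functions $g_I$, we obtain
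\begin{equation}\label{eq:g}
|g_I|^2\lesssim\phi_M,\qquad|g'|^2\lesssim M^2\phi_M .
\end{equation}
Put
\[
U_N[Y]:=\frac1{2N+1}\sum_{|m|\le N}|G_{I_m}[Y]|^2,\qquad\resi_N[Y]:=\frac MN\max_{I\in\mathcal I_N}|G_I[Y]|^2 .
\]
At each $t$, both $\sqrt{U_N[Y]}$ and $\sqrt{\resi_N[Y]}$ are seminorms in $Y$.

\begin{lemma}\label{lem:rep}
We have $|\trigb_N-U_N[X]|\le2\resi_N[X]$.
\end{lemma}
\begin{proof}
Replace $l$ by $-l$ in the Bohr convolution and put $k=q+l$. This gives
\[
\trigb_N(t)=\frac{2\pi}{2N+1}\sum_{|l|\le N}\sum_k\Big(1-\frac{|k-l|}M\Big)^+c_ke^{\imath kt}\,\overline{c_le^{\imath lt}} .
\]
The number of $m$ for which $k,l\in I_m$ is $(M-|k-l|)^+$. Hence
\[
\trigb_N=\frac1{2N+1}\sum_{m=-N-M+1}^NG_{I_m}[X]\;\overline{G_{I_m\cap[-N,N]}[X]} .
\]
The terms with $-N\le m\le N-M+1$ are those of $U_N[X]$. There are $M-1$ extra terms on the left and $M-1$ altered terms on the right. The difference is thus at most $3M(2N+1)^{-1}\max_I|G_I[X]|^2$.
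\end{proof}

Next we decompose $X$. It is the sum of a finite variation process and a local martingale $Y$ with bounded jumps. Stopping $Y$ when it leaves a large interval changes the path only on an event of small probability. In the almost sure statements of this section we may therefore assume that $Y$ is square integrable.

The continuous martingale part $Y^c$ splits as $Y^a+Y^s$, with $d[Y^a]=\vol\,dt$ and $d[Y^s]$ singular. To see this, take a predictable density of $dt$ with respect to $dt+d[Y^c]$, and let $Y^s$ be the integral of the indicator of its zero set against $Y^c$. The same density provides a predictable version of $\vol$. The purely discontinuous part of $Y$ is the $L^2$ limit of compensated finite sums of jumps, which are martingales of finite variation. So for each $k\in\mathbb N$ we can write
\begin{equation}\label{eq:dec}
X=H^k+Y^s+A^k+Z^k .
\end{equation}
Here $H^k:=\int1_{\{\vol\le k\}}dY^a$, the process $A^k$ has finite variation, and $Z^k$ is a martingale with $E[(Z^k_\pi)^2]\le2^{-k}$. Under Assumption~\ref{ass:ac} we have $Y^s=0$.

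\begin{lemma}\label{lem:edge}
Almost surely, $\resi_N[X]\to0$ a.e., and $\|\resi_N[X]\|_1=O(N^{\gamma-1}\log N)$.
\end{lemma}
\begin{proof}
By (E2) it suffices to consider a path of finite variation and an embedded process. If $A$ has variation measure $\nu$, then \eqref{eq:g} and the Cauchy--Schwarz inequality give $|G_I[A]|^2\lesssim\nu(\TT)\,\phi_M*\nu$, and \eqref{eq:fatou} applies.

Let $Y$ be embedded. Apply \eqref{eq:gauss}, with $x^2=20y\log N$, to the real and imaginary parts of $G_I[Y](t)$. Do this for all $I\in\mathcal I_N$, all integers $1\le y\le N^2$, and all $t$ in a regular grid of $N^3$ points. The exceptional probabilities add up to $O(N^{-3})$. The integrals $\int f^2d\mu$ that occur are $\lesssim\phi_M*\mu(t)\le M\mu(\TT)$, so they are eventually below $N^2$. By the Borel--Cantelli lemma, almost surely for all large $N$,
\begin{equation}\label{eq:edge}
\max_{I\in\mathcal I_N}|G_I[Y](t)|^2\lesssim(1+\phi_M*\mu(t))\log N
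\end{equation}
on the grid. Each $G_I[Y]$ is a trigonometric polynomial of degree at most $2N$. By Bernstein's inequality its supremum is, for large $N$, at most twice its maximum on the grid, hence $O(N)$. By the same inequality it varies by $O(1/N)$ between neighbouring grid points. Thus \eqref{eq:edge} holds for all $t$, and we conclude with \eqref{eq:fatou}.
\end{proof}

The term $H^k$ is handled by a moment argument, as in \cite{MM09,ET}.

\begin{lemma}\label{lem:bounded}
Let $H$ be a continuous martingale with $d[H]=w\,dt$ and $w\le k$. Almost surely, $U_N[H]-\fejer_M*w$ tends to zero a.e., and its $L^1$ norm is $O(N^{-(1-\gamma)/4})$.
\end{lemma}
\begin{proof}
Let $\tilde D_N(x):=(2N+1)^{-1}\sum_{|m|\le N}e^{\imath mx}$ and write $\ell=\ell_N$. By It\^o's formula,
\[
U_N[H](t)=\int_\TT\fejer_M(t-\ell(s))w_s\,ds+\Xi_N(t),
\]
where
\begin{align*}
\Xi_N(t)&:=2\int_{-\pi}^\pi\int_{-\pi}^sh(s,u)\,dH_u\,dH_s,\\
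h(s,u)&:=\tilde D_N(\ell(s)-\ell(u))\,\Re\big\{g(t-\ell(s))\overline{g(t-\ell(u))}\big\}.
\end{align*}
Since $|\fejer_M'|\lesssim M\phi_M$, the first term differs from $\fejer_M*w(t)$ by $O(kM/N)$, uniformly in $t$. Since $\tilde D_N^2\lesssim\phi_N/N$, we have
\[
h(s,u)^2\lesssim\frac MN\,\phi_M(t-s)\phi_N(s-u),\qquad\iint h^2\lesssim\frac MN .
\]
Let $p\ge2$. Apply the Burkholder--Davis--Gundy (BDG) inequality to the outer integral, then Minkowski's inequality, and then BDG to the inner integral. We get $E|\Xi_N(t)|^p\le c_pk^p(M/N)^{p/2}$, with $c_p$ independent of $t$ and $N$. For large $p$ it follows that
\[
E\int_\TT\sum_NN^{p(1-\gamma)/4}|\Xi_N(t)|^p\,dt<\infty ,
\]
which implies both claims.
\end{proof}

\subsection{A key estimation: Domination by local oscillations}
For the other terms of \eqref{eq:dec} there is no rate of convergence to sum over $N$. We use a deterministic bound that holds for a whole dyadic range of $N$ at once.

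Let $\mathcal D_j$ be the partition of $\TT$ into $2^j$ equal intervals $J=(a_J,b_J]$, and set
\[
O_J:=\sup_{s\in J}|Y_s-Y_{a_J}|^2,\qquad\psi_j:=\phi_{2^{\gamma j}},\qquad\varepsilon_j:=2^{-\gamma j/4}.
\]
The first inequality below is of large sieve type; compare \cite{Gallagher}.

\begin{lemma}\label{lem:osc}
Let $j$ be the least integer with $2^j\ge2N+1$. For every c\`adl\`ag path $Y$ and every $t$,
\begin{align}
U_N[Y](t)&\lesssim\sum_{J\in\mathcal D_j}\psi_j(t-a_J)\,O_J,\label{eq:osc1}\\
\big\|U_N[Y]\wedge\sqrt M\big\|_1&\lesssim\sum_{J\in\mathcal D_j}(O_J\wedge\varepsilon_j)+\sqrt{\varepsilon_j}\sum_{J\in\mathcal D_j}O_J .\label{eq:osc2}
\end{align}
\end{lemma}
\begin{proof}
Let $h:=\rho_N+2\pi2^{-j}\lesssim1/N$. For smooth $f$, the identity $f(\ell_N(s))=f(a_J)+\int_{a_J}^{\ell_N(s)}f'$ gives
\[
\int_Jf(\ell_N(s))\,dY_s=f(a_J)(Y_{b_J}-Y_{a_J})+\int_{-h}^hf'(a_J+z)\,y_J(z)\,dz ,
\]
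with $y_J$ independent of $f$. Because $\ell_N$ is nondecreasing, $\pm y_J(z)$ is the increment of $Y$ over a possibly empty subinterval of $J$. Thus $y_J(z)^2\le4O_J$.

Take $f(s)=e^{\imath m(t-s)}g(t-s)$, so that $f'(s)=-e^{\imath m(t-s)}(\imath mg+g')(t-s)$, and sum over $J$ to obtain $G_{I_m}[Y](t)$. For complex numbers $z_J$, the discrete Parseval identity yields
\[
\frac1{2N+1}\sum_{|m|\le N}\Big|\sum_Je^{-\imath ma_J}z_J\Big|^2\le\frac{2^j}{2N+1}\sum_J|z_J|^2\le2\sum_J|z_J|^2 .
\]
Use this for the first term and, for each $z$, for the two parts of $f'$, bounding $|m|$ by $N$. Minkowski's inequality and \eqref{eq:g} then give
\[
\sqrt{U_N[Y](t)}\lesssim\big(1+h(N+M)\big)\Big(\sum_J\phi_M(t-a_J)O_J\Big)^{1/2}.
\]
This is \eqref{eq:osc1}.

To prove \eqref{eq:osc2}, insert \eqref{eq:osc1} and use the subadditivity of $x\mapsto x\wedge\sqrt M$. An interval with $O_J\le\varepsilon_j$ contributes $\lesssim O_J$ to the integral. By \eqref{eq:cap}, an interval with $O_J>\varepsilon_j$ contributes $\lesssim M^{-1/4}\sqrt{O_J}\asymp\varepsilon_j\sqrt{O_J}\le\sqrt{\varepsilon_j}\,O_J$.
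\end{proof}

\begin{proposition}\label{prop:key}
\begin{enumerate}
\item[(i)] If $A$ is a c\`adl\`ag path of finite variation, then $U_N[A]\to0$ a.e.\ and $\|U_N[A]\wedge\sqrt M\|_1\to0$.
\item[(ii)] If $Y$ is embedded with measure $\mu$, then almost surely
\begin{gather*}
\limsup_NU_N[Y](t)\lesssim\mu'(t)\quad\text{for a.e. }t,\\
\limsup_N\big\|U_N[Y]\wedge\sqrt M\big\|_1\lesssim\mu(\TT).
\end{gather*}
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\nu$ be the variation measure of $A$, so that $O_J\le\nu(J)^2$. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:osc1} is at most
\[
\nu(\TT)\Big(\sum_{J\in\mathcal D_j}\psi_j(t-a_J)^2\nu(J)^2\Big)^{1/2}.
\]
This tends to zero a.e.\ by Lemma~\ref{lem:marc} of the appendix. The right side of \eqref{eq:osc2} is at most $\sqrt{\varepsilon_j}\,(\nu(\TT)+\nu(\TT)^2)$.

(ii) For stopping times $\sigma\le\tau$ let $\xi(\sigma,\tau):=\sup_{\sigma\le u\le\tau}|B_u-B_\sigma|^2$. Then $O_J\le\xi(T_{a_J},T_{b_J})$, and $T_{b_J}-T_{a_J}=\mu(J)$. Fix $t$ and apply Lemma~\ref{lem:brown} to these intervals with weights $\psi_j(t-a_J)$. On the event where $\sum_j\sum_J\psi_j(t-a_J)^2\mu(J)^2$ is finite, it gives almost surely
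\begin{align*}
\limsup_j\sum_J\psi_j(t-a_J)O_J&\le4\limsup_j\sum_J\psi_j(t-a_J)\mu(J)\\
&\lesssim\limsup_j\psi_j*\mu(t).
\end{align*}
By Lemma~\ref{lem:marc} and Fubini's theorem, this holds for almost every $(\omega,t)$. The first claim now follows from \eqref{eq:osc1} and \eqref{eq:fatou}.

For the second claim we use Lemma~\ref{lem:brown} twice more. With the same intervals and weights $\sqrt{\varepsilon_j}$, it shows that $\sqrt{\varepsilon_j}\sum_JO_J\to0$. Next, by separating the cases $\mu(J)\le\varepsilon_j$ and $\mu(J)>\varepsilon_j$, we see that
\[
O_J\wedge\varepsilon_j\le\xi\big(T_{a_J},\,T_{b_J}\wedge(T_{a_J}+\varepsilon_j)\big)+\mu(J).
\]
The squared lengths of these shortened intervals add up to at most $\mu(\TT)\sum_j\varepsilon_j<\infty$. With unit weights, the lemma gives $\limsup_j\sum_J(O_J\wedge\varepsilon_j)\le5\mu(\TT)$. We conclude by \eqref{eq:osc2}.
\end{proof}

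\subsection{Convergence of trigonometric polynomials}
\begin{theorem}\label{thm:ae}
Let $X$ be any semimartingale and assume \eqref{eq:regime}. Then, almost surely,
\[
\lim_{N\to\infty}\trigb_N(t)=\vol_t\qquad\text{for almost every }t\in[-\pi,\pi].
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:rep} and~\ref{lem:edge} it suffices to prove the statement for $U_N[X]$. We use \eqref{eq:dec}. The following limits hold for almost every $(\omega,t)$ and all $k$.

By Lemma~\ref{lem:bounded}, $U_N[H^k]\to\vol1_{\{\vol\le k\}}$. By Proposition~\ref{prop:key}(i), $U_N[A^k]\to0$. By (E1) and Proposition~\ref{prop:key}(ii), $U_N[Y^s]\to0$, because a singular measure has $\mu'=0$. By (E2) and the same proposition,
\[
E\int_\TT\limsup_NU_N[Z^k](t)\,dt\lesssim2^{-k},
\]
so that $\limsup_NU_N[Z^k]\to0$ as $k\to\infty$. Since $\sqrt{U_N}$ is a seminorm,
\[
\limsup_N\big|\sqrt{U_N[X]}-\sqrt\vol\big|\le\sqrt\vol\,1_{\{\vol>k\}}+\limsup_N\sqrt{U_N[Z^k]} .
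\]
Let $k\to\infty$.
\end{proof}

\subsection{Coefficients' convergence}
Theorem~\ref{thm:ae} is compatible with the jump term found in \cite{ET} in the limit of $\fourierb_N(q)$. That term comes from peaks of $\trigb_N$ with height of order $M$ and width of order $1/M$, and the cap removes them. We write $\fourier[w](q)$ for the Fourier coefficients of a function $w$.

\begin{theorem}\label{thm:L1}
Let $X$ be any semimartingale satisfying Assumption~\ref{ass:ac}, and assume \eqref{eq:regime}. Then $\|\volc_N-\vol\|_1\to0$ almost surely. In particular, almost surely,
\[
\sup_{q\in\mathbb Z}\big|\fourier[\volc_N](q)-\fourier[\vol](q)\big|\to0,\qquad\sup_t\Big|\int_{-\pi}^t\volc_N(s)\,ds-[X]_t^c\Big|\to0 .
\]
\end{theorem}
\begin{proof}
Let $u_N[Y]:=\sqrt{U_N[Y]}\wedge M^{1/4}$, which is even and subadditive in $Y$. Lemma~\ref{lem:rep} gives
\begin{equation}\label{eq:capped}
\big|\volc_N-u_N[X]^2\big|\le2\resi_N[X].
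\end{equation}
In view of Lemma~\ref{lem:edge}, it suffices to show that $u_N[X]\to\sqrt\vol$ in $L^2$.

We use \eqref{eq:dec} with $Y^s=0$. By Lemma~\ref{lem:bounded} and the inequality $|\sqrt a-\sqrt b|^2\le|a-b|$, we have $u_N[H^k]\to\sqrt\vol\,1_{\{\vol\le k\}}$ in $L^2$. By Proposition~\ref{prop:key}(i), $\|u_N[A^k]\|_2\to0$. Therefore
\[
\limsup_N\big\|u_N[X]-\sqrt\vol\big\|_2\le\big\|\sqrt\vol\,1_{\{\vol>k\}}\big\|_2+\limsup_N\big\|u_N[Z^k]\big\|_2 .
\]
By (E2) and Proposition~\ref{prop:key}(ii), the square of the last term has expectation $\lesssim2^{-k}$. Both terms on the right thus tend to zero almost surely as $k\to\infty$.
\end{proof}

\subsection{Uniform convergence and noisy observation}
For a continuous volatility, one more Fej\'er sum gives uniform convergence, also at the jump times.

\begin{corollary}\label{cor:uniform}
Let $X=H+Z$, where $H$ is a continuous local martingale with $d[H]=\vol\,dt$ and $\vol$ continuous, and $Z$ is a semimartingale with paths of finite $r$-variation for some $r\in[1,2)$. Assume \eqref{eq:regime} and put $K_N:=\lceil\log N\rceil$. Almost surely, $\fejer_{K_N}*\volc_N\to\vol$ uniformly on compact subsets of $(-\pi,\pi)$.
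\end{corollary}
\begin{proof}
By stopping, Lemma~\ref{lem:bounded} applies to $H$. For the path $Z$, the sums $\sum_JO_J^{r/2}$ are bounded in $j$, so the right side of \eqref{eq:osc2} is $O(\varepsilon_j^{1-r/2})$. It follows that $\|u_N[X]-\sqrt{\fejer_M*\vol}\|_2$ decays like a power of $N$. By \eqref{eq:capped} and Lemma~\ref{lem:edge}, so does $\|\volc_N-\fejer_M*\vol\|_1$. Since $\fejer_{K_N}\le K_N$, the difference $\fejer_{K_N}*\volc_N-\fejer_{K_N}*\fejer_M*\vol$ tends to zero uniformly. Finally, $\fejer_{K_N}*\fejer_M$ is an approximate identity.
\end{proof}

The reason given in \cite[Remark~3.2]{CT} for keeping the Bohr convolution is its robustness to noise. This property is retained.

\begin{corollary}\label{cor:noise}
Under discrete observation, suppose that the data are $X_{t_i}+\eta_{N,i}$. For each $N$, let the $\eta_{N,i}$ be independent, with $E[e^{x\eta_{N,i}}]\le e^{cx^2}$ for all real $x$ and a fixed $c$. If $N^2\rho_N\log N\to0$, then Theorems~\ref{thm:ae} and~\ref{thm:L1} hold for the estimators computed from these data.
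\end{corollary}
\begin{proof}
By summation by parts, the noise adds to $G_I[X](t)$ the quantity
\begin{align*}
G_I[\eta](t)={}&g_I(t-t_{n-1})\eta_{N,n}-g_I(t-t_0)\eta_{N,0}\\
&+\sum_{i=1}^{n-1}\big(g_I(t-t_{i-1})-g_I(t-t_i)\big)\eta_{N,i}.
\end{align*}
The squared moduli of the coefficients in the last sum add up to at most $\rho_N\|g_I'\|_2^2\le4N^2\rho_N$. The sub-Gaussian tail bound and the grid argument of Lemma~\ref{lem:edge} show that this sum tends to zero almost surely, uniformly in $I$ and $t$. Also $\eta_{N,0}^2+\eta_{N,n}^2=O(\log N)$ almost surely. Hence
\[
\max_I|G_I[\eta](t)|^2\le o(1)+O(\log N)\,\phi_M(t-\pi).
\]
So $U_N[\eta]$ and $\resi_N[\eta]$ tend to zero for $t\ne\pi$, and $\|\resi_N[\eta]\|_1\to0$. By \eqref{eq:cap}, also $\|u_N[\eta]\|_2\to0$. Subadditivity and Lemma~\ref{lem:rep} finish the proof.
\end{proof}

\section{The limits of almost sure recovery}\label{sec:negative}
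\begin{definition}\label{def:est}
An \textbf{estimator} is a sequence of the form
\[
\Phi_N(X)=\varphi_N\Big(\int_\TT f_N(s)\,dX_s\Big),\qquad N\in\mathbb N,
\]
where $f_N:(-\pi,\pi]\to\mathbb R^{d_N}$ is deterministic, bounded and left-continuous, $d_N$ is finite, and $\varphi_N:\mathbb R^{d_N}\to\mathbb R$ is Borel.
\end{definition}

The components of $\int f_N\,dX$ may be samples $X_t$, Fourier coefficients or local averages, in any finite number. Thus the definition covers realized variance, its truncated and multipower versions, $\fourierb_N(0)$ and $\int_\TT\volc_N$. It allows any choice of tuning parameters from the same data. The integral $\int f_N\,dX$ is a limit in probability of Riemann sums. Hence, on an event where two semimartingales have the same path, $\Phi_N$ almost surely takes the same value on both.

The idea is to run a Brownian motion on a clock that hurries through selected intervals. At a given resolution a hurried interval looks like a jump, or like nothing if the path returns to its starting level. The estimator then mistakes the process for a simpler one, on which it is known to be consistent. To obtain a martingale, we must decide to hurry before we know whether the interval is useful. We therefore try finitely many guesses, one at each resolution, arranged so that one of them is always right.

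\subsection{Clocks}
Fix $\varepsilon>0$. Let $B$ be a Brownian motion on $[0,\infty)$. Let $(\mathcal G_u)$ be its filtration, enlarged at time zero by countably many independent uniform variables on $[0,1]$ that are independent of $B$. Let $W$ be a Brownian motion on $[-\pi,\pi]$, independent of $\mathcal G_\infty$, started at zero and scaled so that $[W]_\pi=\varepsilon$.

A \textbf{clock} is a $(\mathcal G_u)$-predictable process $C=(C_u)_{0<u\le1}$ with nondecreasing paths and values in $[0,\pi]$. The variables $T_t:=|\{u:C_u\le t\}|$ form a right-continuous family of stopping times with $T_{-\pi}=0$ and $T_\pi=1$. For a predictable set $S\subset(0,1]$ put
\[
X^{C,S}_t:=\int_0^{T_t}1_S\,dB+W_t,\qquad X^C_t:=B_{T_t}+W_t .
\]
By optional stopping, these are square integrable martingales. For bounded left-continuous $f$,
\begin{equation}\label{eq:data}
\int_\TT f\,dX^C=\int_0^1f(C_u)\,dB_u+\int_\TT f\,dW .
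\end{equation}
This holds for $f=1_{(-\pi,t]}$, and extends by linearity and dominated convergence.

We say that $C$ is \textbf{steep on $S$} if there is a constant $\delta>0$ such that $C_{u'}-C_u\ge\delta|S\cap(u,u']|$ for all $u<u'$.

\begin{lemma}\label{lem:steep}
If $C$ is steep on $S$, then $t\mapsto|S\cap(0,T_t]|$ is Lipschitz, and $X^{C,S}$ is a continuous martingale with bounded volatility and $[X^{C,S}]_\pi=|S|+\varepsilon$.
\end{lemma}
\begin{proof}
On $(T_s,T_t)$ the clock takes values in $(s,t]$. Hence $|S\cap(T_s,T_t]|\le(t-s)/\delta$. In particular the quadratic variation of $\int1_S\,dB$ is constant on every interval $[T_{t-},T_t]$, and then so is $\int1_S\,dB$. The time-changed integral is therefore continuous, with quadratic variation $|S\cap(0,T_t]|$; see \cite[Propositions~IV.1.13 and~V.1.5]{RY}.
\end{proof}

The summand $W$ is there so that no continuity of $\varphi_N$ is needed.

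\begin{lemma}\label{lem:stable}
Given an estimator, an index $N$, a clock $C$ and $\eta>0$, there is $r>0$ with the following property. For every clock $C'$ with $C-r\le C'\le C$, every $\Gamma\in\mathcal G_\infty$ and every Borel set $D$,
\[
\big|P(\Gamma,\ \Phi_N(X^{C'})\in D)-P(\Gamma,\ \Phi_N(X^C)\in D)\big|\le\eta .
\]
\end{lemma}
\begin{proof}
After dropping redundant components of $f_N$ and changing $\varphi_N$, we may assume that the components are linearly independent. Being left-continuous, they are then linearly independent in $L^2$. So $\int f_N\,dW$ is a nondegenerate Gaussian vector. By \eqref{eq:data}, the laws of the two data vectors given $\mathcal G_\infty$ are translates of its law. Their total variation distance is at most a constant times the norm of $\int_0^1(f_N(C'_u)-f_N(C_u))\,dB_u$. For $r\le1$, the second moment of this norm is at most
\[
E\int_0^1\sup_{x\in[0,2r]\cap\mathbb Q}|f_N(C_u-x)-f_N(C_u)|^2\,du ,
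\]
which tends to zero with $r$ by dominated convergence.
\end{proof}

We shall build a decreasing sequence of clocks, starting from $C\equiv\pi$. Each step lowers the clock by at most a deterministic amount, which we can make as small as we wish. To \textbf{freeze} the current clock with radius $r$ is to require that the $i$-th subsequent step lower the clock by at most $2^{-i}r$. Only finitely many such requirements are active at any step. The initial clock is frozen with radius $1$. The sequence then converges uniformly to a clock $C^\infty$, and $C-r\le C^\infty\le C$ for every clock $C$ frozen with radius $r$.

\subsection{A key construction: Nested guesses}
Call $(\alpha,\beta]$ a \textbf{loop} if $B_\beta=B_\alpha$, and an \textbf{$L$-stride} if $(B_\beta-B_\alpha)^2\ge L(\beta-\alpha)$.

\begin{lemma}\label{lem:guess}
Let $Q=(a,b]\subset(0,1]$ be deterministic, and let $C$ be a clock whose paths take at most $n_0$ values on $Q$. Fix $\eta>0$ and a type of interval: loops, or $L$-strides for a given $L$. There are an integer $K$, predictable sets
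\[
S_1\subset S_2\subset\dots\subset S_K=Q,
\]
each a union of a bounded number of intervals $(u,u']$, and a $\mathcal G_\infty$-measurable index $\kappa\in\{1,\dots,K\}$ such that:
\begin{enumerate}
\item[(i)] $Q\setminus S_\kappa$ is a finite union of intervals of the given type, whose closures are disjoint and do not contain $b$, and $C$ is constant in the interior of each of them;
\item[(ii)] $E|S_\kappa|\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Divide $Q$ into $n$ equal cells $(\alpha_i,\alpha_{i+1}]$, $1\le i\le n$. Let $\beta_i$ be the first $u\ge\alpha_i+n^{-1/2}$ such that $(\alpha_i,u]$ has the given type. By scaling, $p_n:=P(\beta_i>\alpha_i+n^{-1/4})$ is the probability that no interval $(0,u]$ with $1\le u\le n^{1/4}$ has that type. Thus $p_n\to0$, by recurrence for loops and by the law of the iterated logarithm for strides.

Call $i$ \emph{admissible} if $\beta_i<b$ and $C$ is constant on $(\alpha_i,\beta_i)$. This is known at the stopping time $\beta_i$. Call a set $F$ of admissible indices \emph{feasible} if the intervals $[\alpha_i,\beta_i]$, $i\in F$, are disjoint. Its \emph{score} is $s(F):=\sum_{i\in F}2^{n-i}$, so distinct sets have distinct scores. Let $F^*$ be the feasible set of largest score.

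For $u\in(\alpha_i,\alpha_{i+1}]$, let $F_u$ be the set of largest score among the feasible sets all of whose intervals end strictly before $u$. Put
\[
\lambda_u:=s(F_u)+2^{n-i}.
\]
The process $\lambda$ is adapted, left-continuous and piecewise constant with at most $2n$ pieces. We claim that
\begin{equation}\label{eq:threshold}
u\in\bigcup_{r\in F^*}(\alpha_r,\beta_r]\quad\Longleftrightarrow\quad\lambda_u\le s(F^*).
\end{equation}
To prove this, let $F':=F^*\cap\{1,\dots,i\}$. Since $F_u\subset\{1,\dots,i\}$, both $s(F_u)$ and $s(F')$ are multiples of $2^{n-i}$. Moreover
\[
s(F_u)\le s(F^*),\qquad s(F')\le s(F^*)<s(F')+2^{n-i}.
\]
Hence $s(F_u)\le s(F')$, and $\lambda_u\le s(F^*)$ holds exactly when this inequality is strict. By the definition of $F_u$, it is strict exactly when some $r\in F'$ has $\beta_r\ge u$. That is the left side of \eqref{eq:threshold}.

Now define
\[
K:=2^n,\qquad S_k:=\{u\in Q:\lambda_u>2^n-k\},\qquad\kappa:=2^n-s(F^*).
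\]
These sets are predictable and nested, $S_K=Q$, and \eqref{eq:threshold} gives (i).

For (ii), consider a cell $(\alpha_i,\alpha_{i+1}]$ that meets $S_\kappa$. Since $F^*$ has at most $\sqrt n$ elements, there are at most $\sqrt n$ indices $i$ for which $[\alpha_i,\alpha_{i+1})$ contains some $\beta_r$ with $r\in F^*$. For any other such cell, every $r\in F^*$ with $r\le i$ has $\beta_r<\alpha_i$; in particular $i\notin F^*$. Then $i$ is not admissible, since otherwise $\{r\in F^*:r<i\}\cup\{i\}$ would be feasible with a larger score than $F^*$. If $i$ is not admissible, then either $\beta_i>\alpha_i+n^{-1/4}$, or $(\alpha_i,\alpha_i+n^{-1/4}]$ contains $b$ or one of the at most $n_0-1$ discontinuities of $C$ in $Q$. Consequently
\[
E|S_\kappa|\le n^{-1/2}+p_n+n_0(n^{-1/4}+n^{-1}),
\]
and it remains to take $n$ large.
\end{proof}

\subsection{Continuous martingales}
\begin{theorem}\label{thm:cont}
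Let $(\Phi_N)$ be an estimator such that $\Phi_N(Y)\to[Y]_\pi$ in probability for every continuous martingale $Y$ with bounded volatility. For each $\varepsilon>0$ there is a continuous martingale $X$ such that, almost surely,
\[
[X]_\pi=1+\varepsilon\qquad\text{and}\qquad\liminf_{N\to\infty}\Phi_N(X)\le\varepsilon .
\]
\end{theorem}
\begin{proof}
We build the clocks in stages $m=1,2,\dots$, and omit $m$ from the notation. Stage $m$ starts from a clock $C^0$ with values in a deterministic finite set. Apply Lemma~\ref{lem:guess} to $C^0$, with loops, $Q=(0,1]$ and $\eta=2^{-m}/m$. By Markov's inequality, the events
\[
\Gamma_k:=\{\kappa=k,\ |S_k|\le1/m\},\qquad1\le k\le K,
\]
have total probability at least $1-2^{-m}$.

For $k=1,\dots,K$ in turn, choose $\delta_k>0$ small enough for the requirements then active, and set
\[
C^k_u:=C^{k-1}_u+\delta_k\big(|S_k\cap(0,u]|-1\big).
\]
This clock is steep on $S_k$. By Lemma~\ref{lem:steep} and the hypothesis, there is $N_k\ge m$ with
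\begin{equation}\label{eq:honest}
P\big(\Phi_{N_k}(X^{C^k,S_k})>|S_k|+\varepsilon+1/m\big)\le2^{-m}/K .
\end{equation}
On $\{\kappa=k\}$, the complement of $S_k$ is a finite union of loops. The clock $C^0$ is constant inside each of them, and none of $S_1,\dots,S_k$ meets them, because the sets are nested. So $C^k$ is constant inside each of these loops, and no $T_t$ lies in the interior of one. The difference
\[
X^{C^k}_t-X^{C^k,S_k}_t=\int_0^{T_t}1_{(0,1]\setminus S_k}\,dB
\]
is then a sum of increments of $B$ over complete loops, and vanishes for all $t$. Therefore \eqref{eq:honest} implies
\begin{equation}\label{eq:fooled}
P\big(\Gamma_k,\ \Phi_{N_k}(X^{C^k})>\varepsilon+2/m\big)\le2^{-m}/K .
\end{equation}
Before passing to $k+1$, freeze $C^k$ with the radius that Lemma~\ref{lem:stable} provides for $N_k$ and $\eta=2^{-m}/K$.

Since $S_K=(0,1]$, we have $C^K_{u'}-C^K_u\ge\delta_K(u'-u)$. Freeze $C^K$ also with radius $\delta_K/(2m)$. This ensures that
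\begin{equation}\label{eq:strict}
C^\infty_{u'}>C^\infty_u\qquad\text{whenever }u'-u\ge1/m .
\end{equation}
The stage ends with one more step, which replaces $C^K$ by $h\lfloor C^K/h\rfloor$ for a sufficiently small $h>0$. This clock has values in a deterministic finite set, and it starts the next stage.

Let $X:=X^{C^\infty}$. As \eqref{eq:strict} holds for every $m$, the clock $C^\infty$ is strictly increasing. So $T$ is continuous, and $X$ is a continuous martingale with $[X]_\pi=1+\varepsilon$. By Lemma~\ref{lem:stable}, the bound \eqref{eq:fooled} holds for $X$ with its right side doubled. Summing over $k$ we get
\[
P\Big(\inf_{N\ge m}\Phi_N(X)>\varepsilon+2/m\Big)\le3\cdot2^{-m},
\]
and the Borel--Cantelli lemma completes the proof.
\end{proof}

\subsection{It\^o semimartingales}
Theorem~\ref{thm:L1} shows that the martingale just constructed cannot in general be chosen to satisfy Assumption~\ref{ass:ac}. If the estimator has to measure jumps as well, it can be made to fail under that assumption.

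\begin{theorem}\label{thm:ito}
Let $\Theta(Y)$ denote either $[Y]_\pi$ or $\sum_s\Delta Y_s^2$. Let $(\Phi_N)$ be an estimator such that $\Phi_N(Y)\to\Theta(Y)$ in probability for every square integrable martingale $Y$ that is an It\^o semimartingale with bounded volatility and a bounded number of jumps. Then there is a continuous martingale $X$ satisfying Assumption~\ref{ass:ac} such that, almost surely,
\[
\int_{-\pi}^\pi\vol_t\,dt=2\qquad\text{and}\qquad\limsup_{N\to\infty}\Phi_N(X)=\infty .
\]
\end{theorem}
\begin{proof}
Take $\varepsilon=1$, $b_m:=1-2^{-m}$ and $Q_m:=(b_{m-1},b_m]$. Stage $m\ge1$ starts from a clock $C^0$ that is steep on $(0,b_{m-1}]$ and constant on $(b_{m-1},1]$. Apply Lemma~\ref{lem:guess} on $Q_m$, with $L$-strides, $L=2^{m+1}(m+1)$ and $\eta=2^{-2m-1}$. The events
\[
\Gamma_k:=\{\kappa=k,\ |S_k|\le2^{-m-1}\}
\]
have total probability at least $1-2^{-m}$.

For $k=1,\dots,K$ in turn we proceed as follows. List the components of $(b_{m-1},1]\setminus S_k$ from left to right as $(\sigma_r,\tau_r]$. Their number is at most a constant $n_1$, and the $\sigma_r$ are stopping times, taken infinite when there is no $r$-th component. Take uniform variables $V_1,\dots,V_{n_1}$ that have not been used before. For small $\delta_k>0$ set
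\[
C^k_u:=C^{k-1}_u+\delta_k\Big(|S_k\cap(0,u]|+\sum_rV_r1_{\{\sigma_r<u\}}-n_1-1\Big).
\]
This clock is steep on $S:=(0,b_{m-1}]\cup S_k$. Each component for $k$ lies in a component for $k-1$, where $S_0:=\emptyset$. By induction, $C^k$ has a constant value $\theta_r$ on $(\sigma_r,\tau_r]$. The $\theta_r$ are strictly increasing, and
\begin{equation}\label{eq:jumps}
X^{C^k}_t=X^{C^k,S}_t+\sum_r(B_{\tau_r}-B_{\sigma_r})1_{\{\theta_r\le t\}} .
\end{equation}
By Lemma~\ref{lem:steep}, this martingale has bounded volatility and at most $n_1$ jumps.

We check that it is an It\^o semimartingale in its own filtration; this is the purpose of the $V_r$. Let $\mathcal K$ be the $\sigma$-field generated by $B$, $W$ and the uniform variables used earlier. Each $\theta_r$ is a $\mathcal K$-measurable variable plus $\delta_k(V_1+\dots+V_r)$. So $\theta_r$ has a density given $\mathcal K$ and $\theta_1,\dots,\theta_{r-1}$. By the explicit formula for the compensator of a point process \cite[Theorem~III.1.33]{JS}, the process $\sum_r1_{\{\theta_r\le t\}}$ has an absolutely continuous compensator in the filtration generated by $\mathcal K$ and itself. The process $X^{C^k}$ is adapted to this filtration, because $T_t$ is determined by $\mathcal K$ and those $\theta_r$ that do not exceed $t$. Absolute continuity is preserved by dual predictable projection onto a smaller filtration. Hence the compensator of the jump measure of $X^{C^k}$, in its own filtration, is absolutely continuous in time. For a martingale, the first characteristic is an integral against this compensator, so it is absolutely continuous too.

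The hypothesis therefore applies to $X^{C^k}$. On $\Gamma_k$, the intervals in Lemma~\ref{lem:guess}(i) are among the $(\sigma_r,\tau_r]$. They are $L$-strides of total length at least $2^{-m-1}$, so \eqref{eq:jumps} gives $\Theta(X^{C^k})\ge m+1$. Thus there is $N_k\ge m$ with
\[
P\big(\Gamma_k,\ \Phi_{N_k}(X^{C^k})<m\big)\le2^{-m}/K .
\]
Freeze $C^k$ with the radius from Lemma~\ref{lem:stable} for $N_k$ and $\eta=2^{-m}/K$. The last clock $C^K$ is steep on $(0,b_m]$ and constant on $(b_m,1]$, and it starts the next stage.

Every step adds a nondecreasing function of $u$, so $C^\infty$ is steep on each $Q_m$. By Lemma~\ref{lem:steep}, $T_t=\sum_m|Q_m\cap(0,T_t]|$ is a convergent sum of nondecreasing Lipschitz functions. It is therefore absolutely continuous. So $X:=X^{C^\infty}$ is a continuous martingale that satisfies Assumption~\ref{ass:ac}, with $[X]_\pi=2$. As in the previous proof,
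\[
P\Big(\sup_{N\ge m}\Phi_N(X)<m\Big)\le3\cdot2^{-m},
\]
and we conclude by the Borel--Cantelli lemma.
\end{proof}

\begin{corollary}\label{cor:none}
There is no estimator that converges almost surely
\begin{enumerate}
\item[(i)] to $[X]_\pi$ for every continuous martingale $X$;
\item[(ii)] to the It\^o integral $\int_{-\pi}^\pi X\,dX$ for every continuous martingale $X$;
\item[(iii)] to $[X]_\pi$ for every It\^o semimartingale $X$; or
\item[(iv)] to $\sum_s\Delta X_s^2$ for every It\^o semimartingale $X$.
\end{enumerate}
\end{corollary}
\begin{proof}
Almost sure convergence implies convergence in probability. Hence (i) follows from Theorem~\ref{thm:cont}, and (iii) and (iv) follow from Theorem~\ref{thm:ito}. For (ii), add $X_\pi$ to the observations and use $[X]_\pi=X_\pi^2-2\int X\,dX$.
\end{proof}

\begin{remark}
The exceptional martingale has to depend on the estimator. For any fixed $X$, some subsequence of the realized variances converges almost surely, and that subsequence is itself an estimator.
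\end{remark}

\begin{remark}
It matters that the observations are linear. The pathwise integral of Karandikar \cite{Karandikar} converges almost surely for all semimartingales, and it uses hitting times. For continuous semimartingales it is already enough to record the highest and lowest price in each sampling interval. Indeed, let $TV^c$ be the supremum over partitions of $\sum_i(|X_{s_{i+1}}-X_{s_i}|-c)^+$. {\L}ochowski and Mi{\l}o\'s \cite{LM} proved that $c\,TV^c\to[X]_\pi$ almost surely as $c\downarrow0$. Take grids whose norm tends to zero, and let $\delta_n$ be the largest range of $X$ over an interval of the $n$-th grid. The same supremum restricted to that grid lies between $TV^{c+2\delta_n}$ and $TV^c$. With $c=\sqrt{\delta_n+1/n}$, its product with $c$ converges almost surely to $[X]_\pi$. By Theorem~\ref{thm:cont}, no finite number of samples or Fourier coefficients can take the place of the single number $\delta_n$.
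\end{remark}

\appendix
\section{Auxiliary estimations}
The first lemma is a variant of the classical estimate for the Marcinkiewicz integral; see \cite[Chapter~I, \S2]{Stein}.

\begin{lemma}\label{lem:marc}
Let $\mu$ be a finite measure on $\TT$. For almost every $t$,
\[
\sum_{j\ge1}\sum_{J\in\mathcal D_j}\psi_j(t-a_J)^2\mu(J)^2<\infty .
\]
\end{lemma}
\begin{proof}
For $\lambda>0$, let $F$ be the set of $t$ such that $\mu\{s:|s-t|_\circ<h\}\le\lambda h$ for all $h>0$. By the Hardy--Littlewood maximal inequality, $|\TT\setminus F|\to0$ as $\lambda\to\infty$. It suffices to show that the series is integrable over $F$, which we may assume nonempty.

Let $d(s)$ be the distance from $s$ to $F$. For $s\in J$ we have $\mu(J)\le\lambda(d(s)+|J|)$. Using this for one of the two factors $\mu(J)$, we bound the series by a constant times
\[
\lambda\int_\TT\sum_j\psi_j(t-s)^2\big(2^{-j}+d(s)\big)\,\mu(ds).
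\]
Integrate over $t\in F$. The terms with $2^{-j}$ have a finite sum, because $\int\psi_j^2\lesssim2^{\gamma j}$ and $\gamma<1$. For the other terms we may assume $d(s)>0$. We then use
\[
\sum_j\psi_j(x)^2\lesssim|x|_\circ^{-2},\qquad d(s)\int_F|t-s|_\circ^{-2}\,dt\le2 .\qedhere
\]
\end{proof}

Recall that $\xi(\sigma,\tau)=\sup_{\sigma\le u\le\tau}|B_u-B_\sigma|^2$.

\begin{lemma}\label{lem:brown}
Let $B$ be a Brownian motion in a filtration $(\mathcal G_u)$. For each $j$, let $\sigma_{j1}\le\tau_{j1}\le\sigma_{j2}\le\tau_{j2}\le\cdots$ be finitely many finite stopping times, and let $w_{ji}>0$ be deterministic weights. Almost surely on the event $\{\sum_{j,i}w_{ji}^2(\tau_{ji}-\sigma_{ji})^2<\infty\}$,
\[
\limsup_j\sum_iw_{ji}\big(\xi(\sigma_{ji},\tau_{ji})-4(\tau_{ji}-\sigma_{ji})\big)\le0 .
\]
\end{lemma}
\begin{proof}
The process $\Sigma_u:=\sum_{j,i}w_{ji}^2(\tau_{ji}\wedge u-\sigma_{ji}\wedge u)^2$ is adapted, nondecreasing and, by monotone convergence, left-continuous. For $K\in\mathbb N$, the stopping time $\zeta:=\inf\{u:\Sigma_u>K\}$ thus satisfies $\Sigma_\zeta\le K$, and $\zeta=\infty$ on $\{\Sigma_\infty\le K\}$. Replacing all the stopping times by their minimum with $\zeta$, we may assume that $\Sigma_\infty\le K$ everywhere.

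Let $d_{ji}:=\xi(\sigma_{ji},\tau_{ji})-4(\tau_{ji}-\sigma_{ji})$. Doob's inequality gives $E[d_{ji}\mid\mathcal G_{\sigma_{ji}}]\le0$, and the BDG inequality gives $E[d_{ji}^2]\lesssim E[(\tau_{ji}-\sigma_{ji})^2]$. Therefore
\[
\sum_iw_{ji}d_{ji}\le\Xi_j:=\sum_iw_{ji}\big(d_{ji}-E[d_{ji}\mid\mathcal G_{\sigma_{ji}}]\big).
\]
The summands of $\Xi_j$ are martingale differences, so $\sum_jE[\Xi_j^2]\lesssim E[\Sigma_\infty]\le K$. Hence $\Xi_j\to0$ almost surely.
\end{proof}

\end{document}
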